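# Sharp speed-accuracy relations for diffusion models: The 2-Wasserstein distance and stochastic samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed-accuracy relation of Ikeda, Uda, Okanohara and Ito bounds the response of a deterministic diffusion sampler, measured in the 1-Wasserstein distance, by the dissipation of the forward process. They left open a bound for the 2-Wasserstein distance and the Fréchet inception distance. We prove such a bound and show that both of its constants, 4 and 2, are optimal. It needs no Lipschitz constant of the score and no functional inequality for the data. It involves the variance of the dissipation, and we show that the mean alone cannot suffice. For a Gaussian prior, we find the exact small-dissipation constant, $2\sqrt3$, in every dimension. We extend the relations to all Wasserstein orders, to stochastic samplers and to imperfect scores. For stochastic samplers, the constant in the 1-Wasserstein relation is also optimal.

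## I. Introduction

A diffusion model generates data by reversing a process that turns data into noise [2–4]. That process produces entropy [5], and optimal transport determines how small the production can be [6]. Ikeda, Uda, Okanohara and Ito [1] connected this cost to the quality of generation. They considered the probability flow ordinary differential equation (ODE) with the exact velocity field, started from a perturbed prior, and proved

$$
\frac{(\Delta\mathcal W_1)^2}{\tau D_0}\le\int_0^\tau T_t\dot S^{\rm tot}_t\,dt. \tag{1}
$$

Here $D_0$ is the $\chi^2$-divergence of the perturbation, and $\Delta\mathcal W_1$ is the change of the 1-Wasserstein error during generation. On the right, $T_t$ is the temperature and $\dot S^{\rm tot}_t$ is the entropy production rate.

Equation (1) does not cover stochastic samplers. Nor does it control the 2-Wasserstein distance, which dominates the Fréchet inception distance (FID) [7,8]. The discussion in Ref. [1] raises the second problem and notes that its method may not reach it. A recent survey still presents the relation in its original form [9], and later thermodynamic studies address the likelihood and the score matching objective [10,11].

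Two kinds of 2-Wasserstein bounds are relevant here. The first requires Lipschitz constants, weak log-concavity or functional inequalities [12–14], and these degenerate for well-separated modes. The second uses moments of the data [15–17], and does not improve as the dissipation decreases.

In this paper, we derive a 2-Wasserstein relation whose right-hand side vanishes both with the perturbation and with the dissipation. It belongs to a family that contains Eq. (1) as the deterministic case of order one. The key step is a transport inequality in which the mass shared by two path distributions largely cancels. We prove it by cutting an optimal plan into chains and applying to each chain a geometric argument of Chu, Miller and Sheehy [18].

Sections II and III fix the setting. Section IV states the relations, proves them and establishes their optimality. Section V treats imperfect scores and compares the results with earlier bounds. Two longer derivations are in the appendices.

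## II. Diffusion models

### A. Forward process

Let $q$ be the data distribution on $\mathbb R^{n_{\rm d}}$. The forward process has smooth positive densities $\mathcal P_t$, $0\le t\le\tau$, with $\mathcal P_0=q$ and

$$
\partial_t\mathcal P_t=-\nabla\cdot(\nu_t\mathcal P_t),\qquad \nu_t=f_t-T_t\nabla\ln\mathcal P_t. \tag{2}
$$

We call $\mu=\mathcal P_\tau$ the prior. We call the force $f_t$ *nonexpanding* if $\operatorname{Lip}(f_t)+|f_t(0)|+T_t$ is integrable on $[0,\tau]$ and

$$
(f_t(x)-f_t(y))\cdot(x-y)\le0\quad\text{for all }x,y. \tag{3}
$$

This covers the variance exploding and variance preserving diffusions with integrable rates, and the rotating force studied in Ref. [1]. The condition concerns the chosen force and places no restriction on the data.

### B. Reverse and estimated reverse processes

Let $s=\tau-t$ be the reversed time. For $\lambda\ge0$, consider the standard family of samplers [3,19]

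$$
dX_s=[-\nu_t+\lambda T_t\nabla\ln\mathcal P_t](X_s)\,ds+\sqrt{2\lambda T_t}\,dB_s. \tag{4}
$$

The choice $\lambda=0$ is the probability flow ODE, and $\lambda=1$ is the usual reverse diffusion. We assume that Eq. (4) is well posed in law and that $X_s\sim\mathcal P_{\tau-s}$ when $X_0\sim\mu$. We write $\mathbb P$ for the law of this reverse process. For $\lambda=0$, we write $X_\tau=\Phi(X_0)$.

The estimated reverse process solves the same equation from a perturbed prior $\tilde\mu=(1+h)\mu$. Its law is

$$
\mathbb Q=(1+h(X_0))\,\mathbb P,
$$

and the generated distribution $p$ is the law of $X_\tau$ under $\mathbb Q$. The size of the perturbation is $D_0=\chi^2(\tilde\mu\|\mu)=\int h^2\,d\mu$.

## III. Stochastic thermodynamics and optimal transport

### A. Dissipation and its fluctuation

The entropy production rate is $\dot S^{\rm tot}_t=T_t^{-1}\int|\nu_t|^2\mathcal P_t\,dx$. We define the dissipation along a trajectory, and the associated lengths, by

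$$
\mathcal A=\int_0^\tau|\nu_{\tau-s}(X_s)|^2\,ds,\qquad \ell_r=\big\|\sqrt{\tau\mathcal A}\,\big\|_{L^r(\mathbb P)}.
$$

In particular,

$$
\ell_2^2=\tau\int_0^\tau T_t\dot S^{\rm tot}_t\,dt,\qquad 
\ell_4^2=\tau\sqrt{(\mathbb E\mathcal A)^2+\operatorname{Var}\mathcal A}. \tag{5}
$$

Minkowski's inequality gives $\ell_4^2\le\tau\int_0^\tau(\int|\nu_t|^4\mathcal P_t\,dx)^{1/2}dt$. Both lengths are therefore controlled by the forward process alone.

### B. Wasserstein distances

Let $\mathcal W_r$ be the Wasserstein distance of order $r\ge1$ [15]. The initial error and its change are

$$
E_r=\mathcal W_r(\mu,\tilde\mu),\qquad \Delta\mathcal W_r=\mathcal W_r(p,q)-E_r.
$$

For a standard Gaussian prior, Talagrand's inequality [20] gives $E_2^2\le2D_{\rm KL}(\tilde\mu\|\mu)\le2D_0$.

The FID is the squared 2-Wasserstein distance between two Gaussians that match the means and covariances of the features of $p$ and $q$. If the feature map has Lipschitz constant $L_{\rm F}$, Gelbrich's inequality [8] gives

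$$
{\rm FID}(p,q)\le L_{\rm F}^2\,\mathcal W_2(p,q)^2. \tag{6}
$$

## IV. Main result

### A. Speed-accuracy relations

Put $c=1+\lambda$ and $x_+=\max(x,0)$. Assume that either $\lambda=0$ or the force is nonexpanding. In a relation of order $r$, assume that $\mu$ and $\tilde\mu$ have finite $r$th moments and that the quantities on the right are finite. Our main result is

$$
(\Delta\mathcal W_1)_+^2\le c^2D_0\,\ell_2^2, \tag{7}
$$

$$
\boxed{(\Delta\mathcal W_2)_+^2\le4c\,E_2\,\ell_2+2c^2\sqrt{D_0}\,\ell_4^2,} \tag{8}
$$

and, for every $r>1$,

$$
(\Delta\mathcal W_r)_+\le3E_r^{1/r}(c\ell_r)^{1-1/r}+2^{1-1/r}D_0^{1/(2r)}c\ell_{2r}. \tag{9}
$$

For $\lambda=0$, the positive parts can be replaced by absolute values, and Eq. (7) becomes Eq. (1). If $h$ is bounded, $\sqrt{D_0}\,\ell_4^2$ in Eq. (8) can be replaced by $\|h\|_\infty\ell_2^2$, so that only the mean entropy production appears. Equations (6) and (8) give the thermodynamic bound on the FID sought in Ref. [1]:

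$$
\sqrt{{\rm FID}(p,q)}\le L_{\rm F}\Big[E_2+\big(4cE_2\ell_2+2c^2\sqrt{D_0}\,\ell_4^2\big)^{1/2}\Big]. \tag{10}
$$

A further relation holds when $\mu$ is the standard Gaussian. Let $\ell_2$ and $\ell_4$ be the lengths for the ODE. There is a numerical constant $C$, independent of the dimension, such that every distribution $p$ with $\chi^2(p\|q)\le D\le1/16$ satisfies

$$
\mathcal W_2(p,q)^2\le\sqrt D\,\Big[2\sqrt3\,\ell_2+2\ell_4^2+C\big(\ell_4^{4/3}+D^{1/4}\big)\Big]. \tag{11}
$$

By data processing, $\chi^2(p\|q)\le D_0$ for every sampler in Eq. (4). Thus Eq. (11) applies for all $\lambda$, with no condition on the force.

These relations are optimal in the following senses, in every dimension.

1. For each $\lambda\ge0$, the constant $c^2$ in Eq. (7) cannot be lowered. For $\lambda>0$, Eq. (7) fails if condition (3) is dropped.
2. For $\lambda=0$, neither 4 nor 2 in Eq. (8) can be lowered, however much the other is raised.
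3. Neither $2\sqrt3$ nor 2 in Eq. (11) can be lowered, whatever the value of $C$.
4. The ratio $(\Delta\mathcal W_2)^2/D_0$ is unbounded even when $\ell_4$ is bounded. The literal analogue of Eq. (1) is therefore false.
5. Both $\mathcal W_2(p,q)$ and the FID can diverge while $D_0$, $E_2$ and $\ell_2$ stay bounded. The mean entropy production is therefore insufficient.

### B. Proofs of the main result

We prove Eqs. (7)–(9) here and Eq. (11) in Appendix A.

#### 1. A transport inequality

Let $\mathbb P,\mathbb Q$ be any two probability measures on the same space. Let $Z,Y$ be random vectors with finite $r$th moments under both, and put $U=|Y-Z|$. Define

$$
a_r=\mathcal W_r(Z_\#\mathbb P,Z_\#\mathbb Q),\qquad b_r=\mathcal W_r(Y_\#\mathbb P,Y_\#\mathbb Q),
$$

$$
J_r=\int U^r\,d|\mathbb P-\mathbb Q|,\qquad M_r=\Big(\int U^r\,d(\mathbb P\wedge\mathbb Q)\Big)^{1/r}.
$$

Here $\#$ denotes the image measure, and $\mathbb P\wedge\mathbb Q$ is the shared mass. We claim that

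$$
|b_1-a_1|\le J_1, \tag{12}
$$

$$
(b_2-a_2)^2\le4a_2M_2+2J_2, \tag{13}
$$

$$
|b_r-a_r|\le3a_r^{1/r}M_r^{1-1/r}+2^{1-1/r}J_r^{1/r}\qquad(r>1). \tag{14}
$$

For comparison, the triangle inequality gives $(b_2-a_2)^2\le4M_2^2+2J_2$, which does not vanish when $\mathbb P=\mathbb Q$. Equation (13) replaces one factor $M_2$ by the initial error.

It suffices to treat $b_r\ge a_r$. In the other case, we exchange $Y$ and $Z$ and then use $b_r\le a_r$ on the right-hand sides.

*Reduction to particles.* All four quantities are continuous under approximation of $(Z,Y)$ in $L^r(\mathbb P+\mathbb Q)$. We may therefore assume that $(Z,Y)$ takes finitely many values. The quantities are then continuous in $(\mathbb P,\mathbb Q)$ for the total variation norm. Approximating the densities with respect to $\mathbb P+\mathbb Q$ by simple functions reduces the problem to a finite space. A further approximation makes all masses multiples of some $1/N$.

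Split $(\mathbb P-\mathbb Q)_+$, $\mathbb P\wedge\mathbb Q$ and $(\mathbb Q-\mathbb P)_+$ into disjoint sets $S_-$, $S_0$ and $S_+$ of labeled particles of mass $1/N$. By Birkhoff's theorem, some optimal plan for $a_r$ is a bijection

$$
\pi:S_-\cup S_0\longrightarrow S_0\cup S_+.
$$

Iterate $\pi$ from a particle of $S_-$. Since $\pi$ is injective and the starting particle is outside its range, no particle repeats. We obtain a chain $\omega_0,\dots,\omega_n$ that ends in $S_+$ and has its interior in $S_0$. These chains are disjoint and exhaust $S_-\cup S_+$. Along one chain, write

$$
z_i=Z(\omega_i),\quad y_i=Y(\omega_i),\quad u_i=|y_i-z_i|,\quad\delta_i=|z_i-z_{i-1}|.
$$

A *route* is a sequence of distinct particles of the chain, in any order, that starts at $\omega_0$ and ends at $\omega_n$. Choose one route in each chain. Send each particle of a route, except the last, to its successor, and fix all other particles of $S_0$. This is again a bijection from $S_-\cup S_0$ to $S_0\cup S_+$. Hence

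$$
b_r^r\le\frac1N\sum_{\text{chains}}\ \sum_{\text{hops }i\to j}|y_j-y_i|^r. \tag{15}
$$

*General order.* Fix an integer $k\ge1$ and a uniformly random residue modulo $k$. In each chain, visit in order the two ends and the interior indices with that residue. Each hop spans at most $k$ links, so

$$
\sum_{\rm hops}|z_j-z_i|^r\le k^{r-1}\sum_i\delta_i^r.
$$

Also, $|(y_j-z_j)-(y_i-z_i)|^r\le2^{r-1}(u_i^r+u_j^r)$. Each end belongs to one hop. An interior particle belongs to two hops with probability $1/k$, and otherwise to none. Averaging Eq. (15) and using Minkowski's inequality, we find

$$
b_r\le k^{1-1/r}a_r+2^{1-1/r}\big(J_r+2M_r^r/k\big)^{1/r}.
$$

For $r=1$, the limit $k\to\infty$ gives Eq. (12). For $r>1$, subadditivity of concave powers gives

$$
b_r-a_r\le(k-1)^{1-1/r}a_r+2k^{-1/r}M_r+2^{1-1/r}J_r^{1/r}.
$$

Taking $k=\max(1,\lceil M_r/a_r\rceil)$, or $k\to\infty$ if $a_r=0$, proves Eq. (14).

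*Order two.* Give the edge between any two particles $i,j$ of a chain the length $|y_i-y_j|^2$. Let $\psi_i$ be the shortest-path distance from particle $0$ to particle $i$. Thus $\psi_0=0$, and $\psi_n$ is the least cost of a route. We show that

$$
\psi_n\le2u_0^2+2u_n^2+\sum_{i=1}^n\big[\delta_i^2+2\delta_i(u_{i-1}+u_i)\big]. \tag{16}
$$

This is a consequence of the equality of the edge-squared and nearest-neighbor metrics in Ref. [18]. For completeness we give a direct proof, which uses the Lipschitz lifting introduced there.

Since $|\psi_i-\psi_j|\le|y_i-y_j|^2$, the map $y_i\mapsto\mathbf 1_{[0,\psi_i]}$ is well defined and 1-Lipschitz into $L^2(I)$, where $I=[0,\max_i\psi_i]$. Kirszbraun's theorem [21] states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends with the same constant. Let $m:\mathbb R^{n_{\rm d}}\to L^2(I)$ be such an extension. After pointwise truncation, we may assume $0\le m(x)\le1$. Define

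$$
G(\xi)=4\int_0^\xi\min(\zeta,1-\zeta)\,d\zeta,\qquad \Theta(x)=\int_I G\big(m(x)(\sigma)\big)\,d\sigma.
$$

Because $G(0)=0$ and $G(1)=1$, we have $\Theta(y_i)=\psi_i$. The derivative $G'$ is 4-Lipschitz and vanishes at 0 and 1. Consequently, for all $x$ and $i$,

$$
|\Theta(x)-\psi_i|\le2|x-y_i|^2,\qquad \|G'(m(x))\|_{L^2(I)}\le4|x-y_i|. \tag{17}
$$

Taylor expansion from $\xi$ and from $\xi'$ to their midpoint gives

$$
|G(\xi')-G(\xi)|\le|\xi'-\xi|^2+\tfrac12|\xi'-\xi|\,[G'(\xi)+G'(\xi')].
$$

Integrating over $I$, and using the Cauchy–Schwarz inequality and Eq. (17), we obtain

$$
|\Theta(z_i)-\Theta(z_{i-1})|\le\delta_i^2+2\delta_i(u_{i-1}+u_i).
$$

Summing over $i$ and applying the first part of Eq. (17) at both ends proves Eq. (16).

Now insert Eq. (16) into Eq. (15). The ends contribute $2J_2$, and the terms $\delta_i^2$ contribute at most $a_2^2$. The initial particles of the links are distinct particles of $\mathbb P$, and the final ones are distinct particles of $\mathbb Q$. The Cauchy–Schwarz inequality therefore gives

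$$
b_2^2\le a_2^2+2a_2\big(\|U\|_{L^2(\mathbb P)}+\|U\|_{L^2(\mathbb Q)}\big)+2J_2.
$$

The sum in parentheses is at most $(4M_2^2+2J_2)^{1/2}\le2M_2+\sqrt{2J_2}$. Hence

$$
b_2^2\le\big(a_2+\sqrt{2J_2}\big)^2+4a_2M_2\le\big(a_2+\sqrt{2J_2+4a_2M_2}\big)^2,
$$

which proves Eq. (13).

#### 2. Application to the samplers

By Eq. (2), the drift in Eq. (4) equals $\lambda f_t-c\nu_t$. For $\lambda=1$, this is the drift of the dual dynamics recalled in Ref. [1]. Introduce a comparison process with the same noise and the same starting point:

$$
dZ_s=\lambda f_t(Z_s)\,ds+\sqrt{2\lambda T_t}\,dB_s,\qquad Z_0=X_0. \tag{18}
$$

The noise cancels in $X_s-Z_s$. Condition (3) then gives $\frac{d}{ds}|X_s-Z_s|\le c|\nu_t(X_s)|$ almost everywhere. Thus

$$
U:=|X_\tau-Z_\tau|\le c\sqrt{\tau\mathcal A}. \tag{19}
$$

The density of $\mathbb Q$ depends only on $X_0$, so $B$ is also a Brownian motion under $\mathbb Q$. By condition (3), the distance between two solutions of Eq. (18) driven by the same noise never increases. Coupling their starting points optimally gives $a_r\le E_r$ for the choice $Z=Z_\tau$. With $Y=X_\tau$, we have $b_r=\mathcal W_r(p,q)$ and

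$$
M_r\le c\ell_r,\qquad J_r=\mathbb E_{\mathbb P}\big[|h(X_0)|U^r\big]\le\sqrt{D_0}\,(c\ell_{2r})^r.
$$

Since $\Delta\mathcal W_r\le b_r-a_r$, Eqs. (12)–(14) imply Eqs. (7)–(9). For bounded $h$, we use $J_2\le\|h\|_\infty c^2\ell_2^2$ instead.

When $\lambda=0$, we have $Z_\tau=X_0$ and $a_r=E_r$. No condition on the force is then used, and the bounds hold for $|\Delta\mathcal W_r|$. ∎

### C. Optimality of the relations

All our examples are one-dimensional. Adding independent Gaussian coordinates in equilibrium changes none of the quantities, so the conclusions hold in every dimension. We write $\gamma$ for the standard Gaussian density.

Any smooth increasing diffeomorphism $\Phi$ is the flow map of a diffusion model. To see this, put $\Phi_s(x)=x+(s/\tau)(\Phi(x)-x)$, and define

$$
\mathcal P_{\tau-s}=(\Phi_s)_\#\mu,\qquad \nu_{\tau-s}(\Phi_s(x))=\frac{x-\Phi(x)}{\tau}.
$$

Then Eq. (2) holds with $T_t=1$ and $f_t=\nu_t+\partial_x\ln\mathcal P_t$. Moreover, $\ell_r=\|\Phi-{\rm id}\|_{L^r(\mu)}$.

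Examples 1–4 have $\lambda=0$ and use nondecreasing maps of at most linear growth. Mollifying such a map and adding a small positive multiple of $x$ gives diffeomorphisms that converge in every $L^r(\mu+\tilde\mu)$. All the quantities converge, so any strict violation of a proposed inequality persists for smooth models.

#### Example 1: Two modes

Take $\mu=\gamma$, $h=\epsilon\operatorname{sgn}x$ with $0<\epsilon\le1/4$, and $\Phi=a\operatorname{sgn}x$. Then $D_0=\epsilon^2$ and $E_2\le\sqrt2\epsilon$. A mass $\epsilon/2$ must cross a gap $2a$, so

$$
\mathcal W_2(p,q)^2=2\epsilon a^2.
$$

As $a\to\infty$, both $\ell_2$ and $\ell_4$ equal $a+O(1)$. This proves that the constant 2 is optimal in Eqs. (8) and (11). For fixed $a>0$, the limit $\epsilon\to0$ proves statement 4.

#### Example 2: A periodic prior

Let $\langle x\rangle$ be the distance from $x$ to the integers, and let $\Phi$ round to the nearest integer. On $[0,N]$, with $N\ge2$ an integer, take

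$$
\mu(x)=\frac1{\mathcal Z(\langle x\rangle+\delta)},\qquad \tilde\mu=\mu-\epsilon F',\qquad F(x)=\min(1,x,N-x).
$$

Here $\mathcal Z=O_\delta(N)$ is the normalizing constant. The distributions $p$ and $q$ live on the integers, and their means differ by $\epsilon(N-1)$. Hence

$$
\mathcal W_2(p,q)^2\ge\mathcal W_1(p,q)\ge\epsilon(N-1).
$$

The Benamou–Brenier formula [22], applied to the linear interpolation of $\mu$ and $\tilde\mu$, gives, as $\epsilon\to0$,

$$
E_2^2\le\epsilon^2\int_0^N\frac{F^2}{\min(\mu,\tilde\mu)}\,dx\le(1+O(\epsilon))\,\epsilon^2\mathcal ZN\big(\tfrac14+\delta\big).
$$

Also, $\ell_2^2=\int\langle x\rangle^2\mu\,dx\le N/(4\mathcal Z)$, $\ell_4\le1/2$ and $D_0=2\epsilon^2\mathcal Z(\frac14+\delta)$. Therefore

$$
4E_2\ell_2\le(1+O(\epsilon))\,\epsilon N\sqrt{1+4\delta},\qquad \sqrt{D_0}\,\ell_4^2=O_\delta(\epsilon\sqrt N).
$$

Since $E_2=O(\epsilon)$, we have $(\Delta\mathcal W_2)^2\ge(1-o(1))\epsilon(N-1)$. Letting $\epsilon\to0$, then $N\to\infty$, and then $\delta\to0$ proves that 4 is optimal.

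To make the priors smooth and positive, convolve both with a narrow Gaussian. This does not increase $D_0$, and the other quantities converge as the width tends to zero.

#### Example 3: A quantized Gaussian

Take $\mu=\gamma$ and $\tilde\mu=\gamma(\cdot-\epsilon)$, and let $\Phi$ round to the lattice $b\mathbb Z$. Then $D_0=e^{\epsilon^2}-1$. On this lattice $\mathcal W_2^2\ge b\,\mathcal W_1$, and $\mathcal W_1$ dominates the difference of the means. Thus

$$
\liminf_{\epsilon\to0}\frac{\mathcal W_2(p,q)^2}{\sqrt{D_0}}\ge b^2\sum_{j\in\mathbb Z}\gamma\big((j+\tfrac12)b\big)=b(1+o(1))\qquad(b\to0).
$$

Since $\ell_2=(1+o(1))\,b/(2\sqrt3)$ and $\ell_4\le b/2$, the constant $2\sqrt3$ in Eq. (11) is optimal.

#### Example 4: Rare fast trajectories

Take $\mu=\gamma$, and let $H$ be a right half-line of Gaussian mass $\eta<1/2$. For fixed $\epsilon\in(0,1)$, put

$$
\Phi(x)=x+\eta^{-1/2}\mathbf 1_H(x),\qquad h=\epsilon\eta^{-1/2}(\mathbf 1_H-\eta).
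$$

Then $D_0\le\epsilon^2$, $E_2\le\sqrt2\epsilon$, $\ell_2=1$ and $\ell_4^2=\eta^{-1/2}$. The second moment of $q$ is at most 4, while that of $p$ is at least $\epsilon(1-\eta)\eta^{-1/2}$. With identity features, $\sqrt{\rm FID}$ dominates the difference of the square roots of these moments. Hence

$$
\mathcal W_2(p,q)^2\ge{\rm FID}(p,q)\ge(1-o(1))\sqrt{D_0}\,\ell_4^2\longrightarrow\infty\qquad(\eta\to0).
$$

This proves statement 5. It also shows that the fluctuation term in Eq. (10) has the correct order.

#### Example 5: Stochastic sampling of an oscillating density

Take $f_t=0$, $T_t=1$ and $q=\gamma(1+\frac12\sin kx)$. The forward densities are

$$
\mathcal P_t(x)=\mathcal N(x|0,1+2t)\Big[1+\tfrac12e^{-k^2t/(1+2t)}\sin\frac{kx}{1+2t}\Big].
$$

Their scores are continuous in $t$ and uniformly Lipschitz in $x$. Let $F\ge0$ be smooth with compact support, and put $\tilde\mu=\mathcal P_\tau-\epsilon F'$ for small $\epsilon>0$. Then $E_1=\epsilon\int F\,dx=\mathbb E[h(X_0)X_0]$. Testing $\mathcal W_1(p,q)$ with the function $x$ gives

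$$
\Delta\mathcal W_1\ge\mathbb E[h(X_0)(X_\tau-X_0)]=c\int_0^\tau\mathbb E\big[h(X_0)\,\partial_x\ln\mathcal P_{\tau-s}(X_s)\big]ds.
$$

With norms and inner products in $L^2(q)$, it follows that

$$
\liminf_{\tau\to0}\frac{\Delta\mathcal W_1}{\sqrt{D_0}\,\ell_2}\ge c\,\frac{\langle-F'/q,\ q'/q\rangle}{\|F'/q\|\,\|q'/q\|}.
$$

Let $F$ approach $2\gamma-q\ge0$ through smooth cutoffs. Then $-F'/q\to q'/q+2x\gamma/q$ in $L^2(q)$. We have $\|2x\gamma/q\|^2\le8$, whereas $\|q'/q\|\to\infty$ as $k\to\infty$. The fraction therefore approaches 1, and $c^2$ is optimal.

Finally, keep such a pair $q,F$ but use the force $f_t=q'/q$. The forward process is now in equilibrium, so $\ell_2=0$. The same calculation gives

$$
\liminf_{\tau\to0}\frac{\Delta\mathcal W_1}{\tau}\ge\lambda\epsilon\,\langle-F'/q,\ q'/q\rangle>0
$$

for $\lambda>0$. This completes the proof of statements 1–5. ∎

## V. Discussions

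### A. Generalization for incomplete estimation

The version of Eq. (1) for an imperfect velocity field in Ref. [1] contains the largest $\chi^2$-divergence reached during generation, for which no bound is given there. For stochastic samplers, we can replace this quantity by a training loss.

Let $\lambda>0$, let the force be nonexpanding, and let $T_t$ be continuous and positive. Let the learned field $\hat\nu_t$ be continuous and locally Lipschitz in $x$, uniformly in $t$. In this subsection, $\mathbb Q$ is the law of the sampler with drift $\lambda f_t-c\hat\nu_t$ and prior $\tilde\mu$. We assume that it does not explode, and we write $p$ for its output. Define

$$
\varepsilon_t^2=\int|\hat\nu_t-\nu_t|^2\mathcal P_t\,dx,\qquad \hat E_r=E_r+c\int_0^\tau\varepsilon_t\,dt,
$$

$$
\mathcal K=D_{\rm KL}(\mu\|\tilde\mu)+\frac{c^2}{4\lambda}\int_0^\tau\frac{\varepsilon_t^2}{T_t}\,dt.
$$

Let $\hat\ell_r$ be defined like $\ell_r$, with $\hat\nu$ in place of $\nu$ and $(\mathbb P+\mathbb Q)/2$ in place of $\mathbb P$. Under the same finiteness conventions as before, Appendix B proves

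$$
\mathcal W_1(p,q)\le\hat E_1+2c\sqrt{\mathcal K}\,\hat\ell_2,\qquad 
\mathcal W_2(p,q)\le\hat E_2+2\big(c\hat E_2\hat\ell_2+c^2\sqrt{\mathcal K}\,\hat\ell_4^2\big)^{1/2}. \tag{20}
$$

No Lipschitz constant of the learned field enters these bounds. The lengths $\hat\ell_r$ do involve the generated trajectories. Some information beyond the training loss is needed, since a small loss does not by itself guarantee a small Wasserstein error [23].

### B. Comparison with similar bounds

The weighted total variation bound $\mathcal W_2(p,q)^2\le2\int|y-y_0|^2\,d|p-q|$ [15, Theorem 6.15] underlies the moment estimates of Refs. [16,17]. It is the case $Z\equiv y_0$ of Eq. (13). Combined with the Cauchy–Schwarz inequality, it gives order $n_{\rm d}\sqrt{D_0}$ for nearly standard Gaussian data, even without dissipation. Allowing $Z$ to be random replaces the size of the data by the distance traveled. The dimension then enters Eqs. (8) and (11) only through the errors and the lengths.

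A linear estimate $\mathcal W_2(p,q)^2\le C\chi^2(p\|q)$ for all $p$ is equivalent to a Poincaré inequality for $q$ [24,25]. Equation (11) shows what survives when the data are only connected to a Gaussian by a process of limited dissipation. The square-root response for a fixed measure with disconnected support was studied by Wolansky [26]. Our relations bound that response at finite perturbation size, uniformly over the data, with sharp constants.

The contraction estimates of Ref. [12] can be combined with our argument. In Eq. (18), replace $\lambda f_t$ by any field $v_t$ that has the same integrability and a one-sided Lipschitz constant $k_t\ge0$. Put $K=\int_0^\tau k_t\,dt$. Grönwall's inequality gives

$$
a_r\le e^KE_r,\qquad U\le e^K\int_0^\tau|\lambda f_t-c\nu_t-v_t|(X_s)\,ds,
$$

and Eqs. (12)–(14) apply unchanged. Only the part of the drift that $v_t$ fails to capture is then charged as dissipation.

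### C. Consequences for noise schedules

The endpoints of the reverse process couple $\mu$ and $q$. For the ODE, this gives $\ell_r\ge\mathcal W_r(\mu,q)$, with equality for constant-speed straight paths along an optimal map of order $r$. The first term of Eq. (8) thus favors the 2-Wasserstein geodesic proposed in Ref. [1], while the second favors the 4-Wasserstein geodesic.

These statements concern upper bounds. In one dimension, every ODE with the same endpoint distributions has the same monotone flow map, so the actual error does not depend on the schedule.

### D. Future studies

We have not determined the best constants in Eq. (8) for $\lambda>0$, nor those in Eqs. (9) and (20). Time discretization and Markov jump processes are also outside the present analysis.

## Appendix A: Derivation of Eq. (11)

Below, $C$ denotes numerical constants. Let $X$ be standard Gaussian. Put $Y=\Phi(X)$, $u(x)=|\Phi(x)-x|$ and $\epsilon=\sqrt D\le1/4$. Then $\|u\|_r\le\ell_r$, with norms taken under the Gaussian measure. In this appendix $h=(dp/dq)\circ\Phi-1$, so that $\mathbb Eh=0$ and $\|h\|_2\le\epsilon$.

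### 1. Duality

By Kantorovich duality [15, Theorem 5.10], it suffices to bound

$$
V=\mathbb E[(1+h)\varphi(Y)-\psi(Y)]
$$

for bounded continuous functions with $\varphi(y)-\psi(y')\le|y-y'|^2$. Put $g=\psi-\varphi\ge0$, and define

$$
\Psi(x)=\min_y\,[\psi(y)+2|x-y|^2],\qquad \rho(x)=\min_y\sqrt{|x-y|^2+g(y)}.
$$

Both functions are bounded and Lipschitz, and $\rho$ is 1-Lipschitz. Let $y(x)$ be a Borel choice of minimizer for $\rho$. From $|y-y'|^2\le2|x-y|^2+2|x-y'|^2$, we get, for all $x,y$,

$$
\varphi(y)-2|x-y|^2\le\Psi(x)\le\psi(y)+2|x-y|^2. \tag{A1}
$$

Let $\Omega=\{h\ge-1/2\}$ and $\kappa^2=\mathbb E[g(Y)\mathbf 1_\Omega]$. With $h_-=(-h)_+$, we have

$$
(1+h)\varphi-\psi=h_+\varphi-h_-\psi-(1-h_-)g.
$$

Equation (A1) and the Cauchy–Schwarz inequality give

$$
V\le\epsilon\sqrt{\operatorname{Var}\Psi(X)}+2\epsilon\ell_4^2-\kappa^2/2. \tag{A2}
$$

We also need the pointwise estimates

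$$
|\psi(y(x))-\Psi(x)|\le2\rho(x)^2,\qquad|\nabla\Psi|\le12\rho. \tag{A3}
$$

The first follows from Eq. (A1). For the second, let $y^*$ be a minimizer for $\Psi(x)$, and put $d_1=|x-y^*|$ and $d_0=|x-y(x)|$. Minimality and the constraint on $\varphi,\psi$ yield

$$
2d_1^2\le g(y(x))+(d_1+d_0)^2+2d_0^2.
$$

Thus $(d_1-d_0)^2\le4\rho^2$, and so $d_1\le3\rho$. Wherever $\Psi$ is differentiable, $\nabla\Psi=4(x-y^*)$, which proves the estimate. Since $\rho$ is continuous, it can be integrated along every segment.

### 2. Mean slope along a segment

Consider a segment $x(t)=x_0+t\theta$, $0\le t\le R$, with $|\theta|=1$. Let $\bar\rho$ be the root mean square of $\rho$ on it, and let $\Delta=\Psi(x(R))-\Psi(x(0))$. We claim that

$$
\frac\Delta R\le2\sqrt3\,\bar\rho+C\bar\rho\min\{1,(\bar\rho/R)^{1/3}\}. \tag{A4}
$$

If $\bar\rho=0$ or $\bar\rho\ge R/4$, this follows from Eq. (A3). Otherwise, put $\beta=2\sqrt3\,\bar\rho<R$, and let $\rho_*$ be the maximum of $\rho$ on the segment. The Lipschitz property gives

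$$
R\bar\rho^2\ge\tfrac18\rho_*^2\min(\rho_*,R).
$$

Since $\bar\rho<R/4$, this forces $\rho_*\le R$. Hence $\rho_*^3\le8R\bar\rho^2$.

Write $e(t)=y(x(t))-x(t)$ and $v(t)=\psi(y(x(t)))$, and extend $e$ by zero outside $[0,R]$. For $0<l<\beta$ and $0\le t\le R-l$, the constraint on $\varphi,\psi$ gives

$$
v(t+l)-v(t)\le l^2+2l\,\theta\cdot[e(t+l)-e(t)]+|e(t+l)-e(t)|^2+g(y(x(t+l))).
$$

Integrate over $t$. The left-hand side becomes $\int_{R-l}^Rv-\int_0^lv$. By Eq. (A3) and $l\le2\sqrt3\rho_*$, this is at least $l(\Delta-C\rho_*^2)$. The term linear in $e$ telescopes in the same way and is at most $4l^2\rho_*\le Cl\rho_*^2$. Using $|e|^2+g=\rho^2$ for the remaining terms, we obtain

$$
l(\Delta-C\rho_*^2)\le Rl^2+2R\bar\rho^2-2\Gamma(l),\qquad\Gamma(l)=\int_{\mathbb R}e(t)\cdot e(t+l)\,dt.
$$

Multiply by $\beta-l$ and integrate over $0<l<\beta$. The last term can be dropped, because

$$
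2\int_0^\beta(\beta-l)\Gamma(l)\,dl=\int_{\mathbb R}\Big|\int_0^\beta e(t+l)\,dl\Big|^2dt\ge0.
$$

The result is

$$
\Delta\le R\Big(\frac\beta2+\frac{6\bar\rho^2}\beta\Big)+C\rho_*^2=2\sqrt3\,R\bar\rho+C\rho_*^2.
$$

Together with $\rho_*^2\le4R^{2/3}\bar\rho^{4/3}$, this proves Eq. (A4).

### 3. Gaussian averaging

Define $k=\sqrt{g\circ\Phi}\,\mathbf 1_\Omega+\rho\mathbf 1_{\Omega^c}$, so that $\rho\le u+k$. Let $\bar u$ and $\bar k$ be the root mean squares on a segment. Then $\bar\rho\le\bar u+\bar k$, and Eq. (A4) implies

$$
\Delta/R\le2\sqrt3\,\bar u+C\bar u^{4/3}R^{-1/3}+C\bar k. \tag{A5}
$$

Let $H_\sigma$ denote convolution with $\mathcal N(0,\sigma\mathsf I)$. Itô's isometry for the martingale $H_{1-t}\Psi(B_t)$ gives

$$
\operatorname{Var}\Psi(X)=\int_0^1\mathbb E\big|H_\sigma\nabla\Psi(\sqrt{1-\sigma}\,X)\big|^2d\sigma. \tag{A6}
$$

Fix $\sigma$ and $x$, and let $\theta$ be the direction of $H_\sigma\nabla\Psi(x)$, or any unit vector if this vanishes. A standard normal variable has the law of the product of a uniform variable on $[-1,1]$ and an independent chi variable $\chi_3$ with three degrees of freedom. Hence $\mathcal N(x,\sigma\mathsf I)$ is a mixture of uniform distributions on segments parallel to $\theta$, of length $R=2\sqrt\sigma\,\chi_3$. The average of $\Delta/R$ over these segments equals $|H_\sigma\nabla\Psi(x)|$.

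When $x=\sqrt{1-\sigma}\,X$, a uniform point on the random segment is standard Gaussian. Therefore $\|\bar u\|_2\le\ell_2$, $\|\bar u\|_4\le\ell_4$ and $\|\bar k\|_2=\|k\|_2$. Since $\mathbb E\chi_3^{-2}=1$, Hölder's inequality at fixed $\sigma$ gives

$$
\|\bar u^{4/3}R^{-1/3}\|_2\le\|\bar u\|_4^{4/3}\|R^{-1/3}\|_6\le C\ell_4^{4/3}\sigma^{-1/6}.
$$

The factor $\sigma^{-1/6}$ is square integrable on $[0,1]$. Equations (A5) and (A6), with the Jensen and Minkowski inequalities, now yield

$$
\sqrt{\operatorname{Var}\Psi(X)}\le2\sqrt3\,\ell_2+C\ell_4^{4/3}+C\|k\|_2. \tag{A7}
$$

It remains to bound $k$. By Chebyshev's inequality, $\Omega^c$ has Gaussian measure at most $4\epsilon^2$. Gaussian concentration for the 1-Lipschitz function $\rho$ gives $\|\rho-\mathbb E\rho\|_4\le C$. Thus

$$
\|k\|_2\le\kappa+2\epsilon\,\mathbb E\rho+C\sqrt\epsilon\le\kappa+2\epsilon(\ell_2+\|k\|_2)+C\sqrt\epsilon.
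$$

As $\epsilon\le1/4$, we obtain $\|k\|_2\le2\kappa+4\epsilon\ell_2+C\sqrt\epsilon$. Insert this into Eqs. (A7) and (A2). The inequalities $C\epsilon\kappa-\kappa^2/2\le C^2\epsilon^2/2$ and $\epsilon\ell_2\le\ell_4^{4/3}+\epsilon^4$ give

$$
V\le\epsilon\big[2\sqrt3\,\ell_2+2\ell_4^2+C(\ell_4^{4/3}+\sqrt\epsilon)\big].
$$

Taking the supremum over $\varphi,\psi$ proves Eq. (11). ∎

## Appendix B: Derivation of Eq. (20)

For a continuous path $X$, define $Z=X+\zeta$, where

$$
\dot\zeta_s=\lambda[f_t(X_s+\zeta_s)-f_t(X_s)]+c\hat\nu_t(X_s),\qquad\zeta_0=0.
$$

This is the same function of the path under $\mathbb P$ and under $\mathbb Q$. Condition (3) gives $U:=|\zeta_\tau|\le c\int_0^\tau|\hat\nu_t(X_s)|\,ds$. With $\mathbb M=(\mathbb P+\mathbb Q)/2$, it follows that $\|U\|_{L^r(\mathbb M)}\le c\hat\ell_r$. In particular, $M_2\le c\hat\ell_2$.

Under $\mathbb Q$, the process $Z$ solves Eq. (18) from $\tilde\mu$. Under $\mathbb P$, it starts from $\mu$ and has the additional drift $c(\hat\nu_t-\nu_t)(X_s)$. As in Eq. (19), this drift displaces $Z_\tau$ by at most $c\int_0^\tau\varepsilon_t\,dt$ in $L^2(\mathbb P)$. Therefore $a_r\le\hat E_r$ for $r=1,2$.

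The two samplers have the same noise variance $2\lambda T_t$, and their drifts differ by $c(\hat\nu_t-\nu_t)$. The standard localized Girsanov bound [27] gives $D_{\rm KL}(\mathbb P\|\mathbb Q)\le\mathcal K$. Relative entropy dominates $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. The Cauchy–Schwarz inequality then gives

$$
J_r\le\sqrt{\mathcal K}\,\Big(\int U^{2r}\big(\sqrt{d\mathbb P}+\sqrt{d\mathbb Q}\big)^2\Big)^{1/2}\le2\sqrt{\mathcal K}\,(c\hat\ell_{2r})^r.
$$

Equations (12) and (13), applied to $Z_\tau$ and $Y=X_\tau$, prove Eq. (20). ∎

## References

[1] K. Ikeda, T. Uda, D. Okanohara and S. Ito, Speed-accuracy relations for diffusion models: Wisdom from nonequilibrium thermodynamics and optimal transport, arXiv:2407.04495.

[2] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli, Deep unsupervised learning using nonequilibrium thermodynamics, ICML (2015).

[3] Y. Song et al., Score-based generative modeling through stochastic differential equations, ICLR (2021).

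[4] Y. Lipman et al., Flow matching for generative modeling, ICLR (2023).

[5] U. Seifert, Stochastic thermodynamics, fluctuation theorems and molecular machines, Rep. Prog. Phys. **75**, 126001 (2012).

[6] E. Aurell et al., Refined second law of thermodynamics for fast random processes, J. Stat. Phys. **147**, 487 (2012).

[7] M. Heusel et al., GANs trained by a two time-scale update rule converge to a local Nash equilibrium, NeurIPS (2017).

[8] M. Gelbrich, On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces, Math. Nachr. **147**, 185 (1990).

[9] E. Mirafzali and R. Marinescu, Geometry and stochastic analysis of flow and diffusion models: A survey, arXiv:2611.12107.

[10] Thermodynamic performance limits for score-based diffusion models, arXiv:2510.06174.

[11] X. Ding, H. T. Quan and Y. Tu, Stochastic thermodynamics of score matching in diffusion models, arXiv:2606.17252.

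[12] D. Kwon, Y. Fan and K. Lee, Score-based generative modeling secretly minimizes the Wasserstein distance, NeurIPS (2022).

[13] A. Stéphanovitch, Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities, arXiv:2604.06065.

[14] B. Dupuis, T. Farghly, M. Haddouche, A. Durmus and U. Simsekli, Tightening the score matching gap for diffusion models, arXiv:2607.04442.

[15] C. Villani, *Optimal Transport: Old and New* (Springer, 2009).

[16] F. Bolley and C. Villani, Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities, Ann. Fac. Sci. Toulouse Math. **14**, 331 (2005).

[17] S. G. Bobkov and D. Duggal, Weighted CKP inequalities involving Rényi divergence powers, arXiv:2510.26002.

[18] T. Chu, G. L. Miller and D. Sheehy, Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph, SODA (2020); arXiv:1709.07797.

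[19] Y. Cao, J. Chen, Y. Luo and X. Zhou, Exploring the optimal choice for generative processes in diffusion models: Ordinary vs stochastic differential equations, NeurIPS (2023).

[20] M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. **6**, 587 (1996).

[21] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. **22**, 77 (1934).

[22] J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem, Numer. Math. **84**, 375 (2000).

[23] Y. Zhou, Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching, arXiv:2607.08757.

[24] B. Jourdain, Equivalence of the Poincaré inequality with a transport-chi-square inequality in dimension one, arXiv:1206.5931.

[25] Y. Liu, The Poincaré inequality and quadratic transportation-variance inequalities, arXiv:1902.04196.

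[26] G. Wolansky, From optimal transportation to optimal teleportation, arXiv:1402.3990.

[27] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang, Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions, ICLR (2023).
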